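# Nonlinear Dimension Reduction for Closed Manifolds by Integral Curvature Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection reduces the dimension of a smooth manifold while nearly preserving its distances. The known bounds for general smooth manifolds, however, depend on how closely the manifold approaches itself. Here it is shown that one curvature integral is enough if the map may be nonlinear and may depend on the manifold. For fixed $d$, a closed connected $d$-manifold, smoothly immersed in any Euclidean space, embeds with distortion $1+\epsilon$ in dimension $O(\epsilon^{-2}\log(2+\mathcal E)+\epsilon^{-3})$, where $\mathcal E$ is the integral of the $d$th power of the norm of the second fundamental form. For a curve, $\mathcal E$ is the total curvature. For small $\epsilon$, the bound is optimal up to a factor depending on $d$ once $\mathcal E$ is exponentially large in $1/\epsilon$. No bound in terms of $\mathcal E$ holds for linear maps.

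## 1 Introduction

For a finite set of points, the number of coordinates needed to record its distances approximately is bounded by one simple quantity, the logarithm of the number of points. For a manifold it is less clear what should take the place of that number. This paper shows that an integral of curvature can, with no assumption on length, volume, maximum curvature, or self-approach.

Say that a map $F$, not necessarily linear, *$\epsilon$-embeds* $X\subset\mathbb R^m$ if for all $x,y\in X$,
$$(1-\epsilon)|x-y|\le |F(x)-F(y)|\le(1+\epsilon)|x-y|.$$
Such a map also preserves the lengths of curves in $X$ to within the same factors.

**Lemma 1.1.** (finite-set JL, [JL84]) *Any $N\ge2$ points can be $\epsilon$-embedded in $\mathbb R^k$ with $k=O(\epsilon^{-2}\log N)$.*

Baraniuk and Wakin [BW09] extended this to random projections of a smooth $d$-manifold. Their bound involves its volume $V$ and its *reach* $\rho$, which is small if the manifold bends sharply anywhere or comes close to itself anywhere. After improvements in [EW15, Dir16], the best bound of this kind is $k=O(\epsilon^{-2}\log(2+V/\rho^d))$ for fixed $d$ [IST21].

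Clarkson [Cla08] proposed replacing such worst-case quantities by averages. Agarwal *et al.* [AHPY07] had shown that a dimension logarithmic in the total curvature preserves lengths along a curve. Clarkson preserved all distances on a $d$-manifold, with
$$k=O\big(\epsilon^{-2}(d\log(1/\epsilon)+\log(\mu_{\rm II}/\tau^d+\mu_{\rm III}))\big)$$
as $\epsilon\to0$. Here $\mu_{\rm II}$ and $\mu_{\rm III}$ are curvature integrals, the latter being the total absolute curvature. A worst-case quantity remains: $\tau$ is a length below which *every* chord is nearly parallel to a tangent. He also asked what the geometric complexity of a data set should be, and whether bounds of this kind characterize the dimension.

The first observation here is that for linear maps, some dependence on self-approach is unavoidable (Theorem 1.4(b)). The main result is that for nonlinear maps it disappears.

For a smooth immersion $f:\mathcal M\to\mathbb R^m$ of a closed $d$-manifold, let $\mathrm{II}$ be the second fundamental form and $|\mathrm{II}|$ its Hilbert-Schmidt norm. Put
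$$\mathcal E:=\int_{\mathcal M}|\mathrm{II}|^d\,d\mathrm{vol}.$$
This *energy* is unchanged by scaling. For a curve it is the total curvature $\mu_{\rm III}$, and for a surface it is a form of the Willmore energy. In general $\mu_{\rm III}\le\mathcal E$.

**Theorem 1.2.** *Let $\mathcal M$ be a closed connected $d$-manifold, $f:\mathcal M\to\mathbb R^m$ a smooth immersion of energy $\mathcal E$, and $0<\epsilon<1/2$. Then some map $\epsilon$-embeds $f(\mathcal M)$ in $\mathbb R^k$ with*
$$k\le C_d\,\epsilon^{-2}\big(\log(2+\mathcal E)+1/\epsilon\big),$$
*where $C_d$ depends only on $d$.*

For curves, smoothness is not needed. Recall that the total curvature of an arbitrary curve is the supremum of the total turning angles of its inscribed polygons.

**Corollary 1.3.** *Every curve in $\mathbb R^m$ of finite total curvature $\kappa$, closed or not, can be $\epsilon$-embedded in dimension $O(\epsilon^{-2}\log(2+\kappa)+\epsilon^{-3})$.*

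A polygon through $N$ points has $\kappa\le\pi N$, so for fixed $\epsilon$ this contains Lemma 1.1. The next theorem shows that the leading term is right and that nonlinearity is needed.

**Theorem 1.4.** *Fix $d\ge1$.*

*(a) For $\epsilon$ below an absolute constant and every integer $N\ge\exp(1/\epsilon)$, there is an immersed $d$-sphere with $\mathcal E\le C_dN$ whose $\epsilon$-embeddings all need dimension $\Omega(\epsilon^{-2}\log N)$.*

*(b) For every $k$ and $\Delta\ge1$, there is an embedded closed connected $d$-manifold, with volume, maximum curvature and energy at most $C_d$, on which every linear map to $\mathbb R^k$ has distortion greater than $\Delta$.*

For comparison with earlier bounds, $\mathcal E\le C_dV/\rho^d$. So for fixed $d$ and $\epsilon$, Theorem 1.2 is never worse than they are by more than a constant factor. It also gives a bounded dimension for manifolds whose reach is arbitrarily small, or zero. The costs are that the map depends on the manifold, that there is an additive term $\epsilon^{-3}$, and that the constant $C_d$ given by the proof is at least exponential in $d$.

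Nonlinear dimension reduction has mostly been studied for doubling sets, where linear maps are known to fail [IN07]. Low-dimensional $\epsilon$-embeddings exist for powers $|x-y|^\alpha$ of the distance with $\alpha<1$ [GK15, BRS11]. For the distance itself, the question of Lang and Plaut [LP01] has a negative answer: a doubling subset of Hilbert space need not have any finite-dimensional bi-Lipschitz embedding [Ope26]. So Theorem 1.2 does not follow from bounds on covering numbers. Verma [Ver13] gave nonlinear embeddings of manifolds, but for geodesic distances and with a dependence on reach.

The difficulty lies in the short chords between different parts of the manifold. Two nearly flat sheets can run very close together while the chord between them turns through every direction. No single linear map can follow that chord. The construction here switches to a fresh JL map at each location and scale, and makes the switches so that their errors do not accumulate.

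Section 2 gives the gluing lemma that does this. Section 3 uses it to embed sets that are locally unions of almost flat sheets, by induction on the dimension of the sheets. Section 4 shows that a manifold is such a set outside a few small balls, with bounds independent of $m$, and then applies the gluing lemma again inside those balls.

Several ingredients are borrowed:

- The growth and merging of balls is due to Jerrard [Jer99] and Sandier [San98].
- Rotation at a slow rate per scale is a classical source of near-isometries [Joh61], also used in [MMMR18].
- Reusing coordinates across scales goes back to Assouad [Ass83], and extending a JL map from a net is as in [GK15].
- Decompositions into graphs are known for surfaces with $\mathrm{II}\in L^2$ [Sim93] (see also [Tor94, MŠ95]), and for $\mathrm{II}\in L^p$ with $p>d$ [Lan85, Bre15]. The one needed here is proved by counting critical points of random functions, in the manner of Chern and Lashof [CL57].

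### 1.1 Conventions

The orthogonal projection onto a subspace $V$ is $P_V$, and $B(x,r)$ is an open ball. The letters $C$ and $c$, and the notation $O(\cdot)$, stand for positive constants depending only on dimension parameters ($d$, or $n$ and $D$ below), and never on $m$. It is enough to obtain distortion $1+C\epsilon$, so $\epsilon$ is assumed smaller than any such constant.

Kirszbraun's theorem [Kir34] is used throughout: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

## 2 Covers, Sheets, and Growing Balls

### 2.1 Covers and sheets

Call $Y\subset\mathbb R^m$ *$(\lambda,D)$-homogeneous* if, for $0<r\le R$, its part in any ball of radius $R$ can be covered by $\lambda(R/r)^D$ balls of radius $r$.

An *$(n,\eta)$-sheet* is the graph of an $\eta$-Lipschitz map $V\to V^\perp$, where $V$ is an $n$-dimensional subspace, the *direction* of the sheet. If every chord $u$ of a set has $|u-P_Vu|\le\eta|u|$, with $\eta\le1/2$, then by Kirszbraun's theorem the set lies in an $(n,2\eta)$-sheet.

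**Lemma 2.1.** *If $Y$ is covered by $N\ge2$ balls of radius $r$, there is a 1-Lipschitz map $A:\mathbb R^m\to\mathbb R^k$, with $k=O(\epsilon^{-2}\log N)$, such that $|A(x)-A(y)|\ge(1-\epsilon)|x-y|-4r$ on $Y$.*

*Proof.* Apply Lemma 1.1 to the centers, scale the map to be 1-Lipschitz on them, and extend it. $\square$

**Lemma 2.2.** *Let $v\ge0$ be a 4-Lipschitz function on $\mathbb R^m$. Suppose $Y$ satisfies the covering bound of $(\lambda,D)$-homogeneity in every ball $B(x,R)$ with $R\ge v(x)$. Then for $0<\gamma<1$ there is a $(\lambda(8/\gamma)^D,D)$-homogeneous subset $Y_0\subset Y$ such that every $y\in Y$ is within $\gamma v(y)$ of a point of $Y_0$.*

*Proof.* Take $Y_0$ maximal subject to $|y-y'|\ge\gamma\min\{v(y),v(y')\}$ for distinct members. A ball $B(x,R)$ with $R<\gamma v(x)/8$ contains at most one member. Any other ball lies in $B(x,8R/\gamma)$, to which the hypothesis applies. $\square$

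### 2.2 Growing balls

A *ball system* assigns to each time $s\in[s_0,s_1]$ a finite family $\mathcal B_s$ of disjoint closed balls, with the following property. For $s<s'$, each ball of $\mathcal B_s$, dilated about its center by $\exp(s'-s)$, lies in a ball of $\mathcal B_{s'}$.

All the systems here come from *growing* a finite family. Dilate every ball about its center at unit exponential rate. Whenever two balls meet, including at the start, replace them by a ball that contains both and whose radius is the sum of theirs. In time $L$ the total radius is multiplied by $\exp(L)$. New balls may be added at finitely many times. Two systems can be run in succession if every final ball of the first lies in an initial ball of the second.

Mark a point in each ball, piecewise constant in time. Let $c_s(x)$ and $r_s(x)$ be the marked point and the radius of the ball of $\mathcal B_s$ containing $x$. If there is no such ball, put $c_s(x)=x$ and $r_s(x)=0$. The *meeting time* $s^*$ of $x$ and $y$ is the infimum of the times at which they share a ball, or $s_1$ if they never do.

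**Lemma 2.3.** (gluing) *Let $F_s$ be maps from $\mathbb R^m$ to a Euclidean space, continuous and piecewise smooth in $s$. Suppose $\dot F_s:=\partial F_s/\partial s$ is $\epsilon$-Lipschitz on each ball of $\mathcal B_s$. Put*
$$F(x):=F_{s_1}(x)-\int_{s_0}^{s_1}\big(\dot F_s(x)-\dot F_s(c_s(x))\big)\,ds. \tag{1}$$
*Then for $x\ne y$,*
$$\int_{s_0}^{s^*}r_s(x)\,ds\le|x-y| \tag{2}$$
*and*
$$\big|F(x)-F(y)-(F_{s^*}(x)-F_{s^*}(y))\big|\le4\epsilon|x-y|. \tag{3}$$

*Proof.* Let $h_s$ be the distance from $x$ to the complement of its ball, or zero if it has none. The definition of a ball system gives $h_{s'}\ge h_s+(s'-s)r_s(x)$ for $s<s'$. Before time $s^*$ the ball of $x$ excludes $y$, so $h_s\le|x-y|$. This proves (2).

After time $s^*$ we have $c_s(x)=c_s(y)$. So that part of the integral changes $F_{s_1}(x)-F_{s_1}(y)$ into $F_{s^*}(x)-F_{s^*}(y)$. Before time $s^*$ the two integrands have norms at most $2\epsilon r_s(x)$ and $2\epsilon r_s(y)$, and (2) applies to each. $\square$

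The error in (3) does not depend on the number of balls or on the number of scales.

### 2.3 Averaging

The next lemma turns a map that is nearly isometric down to some resolution into one that is nearly isometric on arbitrarily short chords. Its proof is in Section A.

**Lemma 2.4.** *Let $u\in\mathbb R^n$ and $r>0$. Let $g$ be a 1-Lipschitz map from the closed ball of radius $|u|+2r$ about $0$ to a Euclidean space, with $|g(a)-g(a')|\ge(1-\epsilon)|a-a'|-\epsilon r$ throughout. If $\bar g(a)$ is the average of $g$ over $B(a,r)$, then $|\bar g(u)-\bar g(0)|\ge(1-C\epsilon)|u|$.*

## 3 Sets Covered by Almost Flat Sheets

For $S\subset\mathbb R^m$ put $w_S(x):=\min\{1,\mathrm{dist}(x,S)\}$.

**Theorem 3.1.** *For each $n\ge-1$ there is a constant $p_n$ with the following property. Let $Q\ge\exp(1/\epsilon)$ be an integer and $0<\gamma\le1/Q$. Let $S$ be a bounded set whose part in each unit ball is covered by $Q$ sheets of type $(n,Q^{-p_n})$; for $n=-1$ this means $S=\emptyset$. Let $Y$ be $(1/\gamma,D)$-homogeneous, with diameter at most $1/\gamma$. Then there is a 1-Lipschitz map $F:\mathbb R^m\to\mathbb R^k$, with $k=O(\epsilon^{-2}\log(1/\gamma))$, such that*
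$$|F(x)-F(y)|\ge(1-C\epsilon)|x-y|-\gamma w_S(x)\qquad(x,y\in Y).$$

The case of interest is $Y=S$, where the additive error vanishes. The general form is needed for the induction. It matters that $p_n$ does not depend on $\gamma$ or $D$.

For the rest of this section put $\Lambda:=Q^{3\cdot2^n}$. Since $\epsilon$ is small, $Q$ exceeds every constant $C$.

### 3.1 Parallel sheets

Nearly parallel sheets can be viewed as slowly moving points, with their common direction as time. The following lemma collapses a thin neighborhood of these points, and stores what is lost in few coordinates.

**Lemma 3.2.** *Let $W$ be an $n$-dimensional subspace, and write $x=(t,z)$ with $t\in W$ and $z\in W^\perp$. Let $a_1,\dots,a_N:W\to W^\perp$ be $\Lambda^{-4}$-Lipschitz, with $N\le Q$, and put $\delta(x):=\min_i|z-a_i(t)|$. Let $\tau:W\to[0,1]$ be 1-Lipschitz, and let $Y$ be $(1/\gamma,D)$-homogeneous. Then there is a $(1+C\epsilon)$-Lipschitz map $\Phi=(\Pi,Z):\mathbb R^m\to\mathbb R^m\oplus\mathbb R^k$, with $k=O(\epsilon^{-2}\log(1/\gamma))$, such that:*

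*(i) $|\Phi(x)-(x,0)|\le\tau(t)/\Lambda$, and $\Phi(x)=(x,0)$ if $\delta(x)\ge\tau(t)/2$;*

*(ii) $|\Phi(x)-\Phi(y)|\ge(1-C\epsilon)|x-y|-\gamma\delta(x)$ for $x,y\in Y$;*

*(iii) if $\delta(x)+|x-y|\le\Lambda^{-7}\tau(t)$, then $|\Pi(x)-\Pi(y)-P_W(x-y)|\le C\epsilon|x-y|$.*

*Proof.* Identify $W$ with $\mathbb R^n$, and fix an integer $J<0$ that will tend to $-\infty$. For $J\le j\le0$, the *nodes of level $j$* are the points of the lattice $\Lambda^{j+3}\mathbb Z^n$. Color them $0,\dots,2^n-1$ by the parities of their lattice coordinates, so that the corners of a lattice cube have distinct colors.

Let $\zeta(u):=\cos(\pi u/2)$ for $|u|\le1$, and $\zeta(u):=0$ otherwise. For a node $\alpha$ of level $j$ put $\xi_\alpha(t):=\prod_l\zeta((t_l-\alpha_l)/\Lambda^{j+3})$. On a cube of level $j$, only the corners of that cube contribute among the nodes of that level, and their values $\xi_\alpha^2$ sum to one.

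*The balls.* The *phase* of a node $\alpha$ of level $j$ and color $l$ is the ball system in $W^\perp$ obtained by growing, for time $1/\epsilon$, the balls of radius $\varrho:=Q^{3l}\Lambda^j$ about the points $a_i(\alpha)$. All radii in this phase are at most $Q^2\varrho$.

Let $t$ range over a fixed closed cube of level $J$. For $j=J,\dots,-1$ in turn, take the cube of level $j$ containing it, and run the phases of its corners in order of color. For each such corner,
$$|a_i(t)-a_i(\alpha)|\le\sqrt n\,\Lambda^{j-1}\le\varrho/4.$$
So the initial ball about $a_i(\alpha)$ contains $B(a_i(t),3\varrho/4)$. From one phase to the next, $\varrho$ increases by the factor $Q^3$. Hence the phases form a single ball system, with these properties:

- Every ball contains some $a_i(t)$.
- The balls, and the set of indices $i$ with $a_i(t)$ in a given ball, do not depend on $t$ in the cube.
- During level $j$, each $B(a_i(t),\Lambda^j/2)$ lies in a ball of the system, and all balls have diameter at most $\Lambda^{j+1}$.

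In each ball, mark the point $a_i(t)$ of least index.

*The maps.* For each node $\alpha$ of level $j$, consider the points of $Y$ within distance $\Lambda^{j+4}$ of one of the points $(\alpha,a_i(\alpha))$. Apply Lemma 2.1 to their $z$-coordinates. This gives a 1-Lipschitz map $A_\alpha$ on $W^\perp$ with additive error $\gamma\Lambda^{j-4}$ on those coordinates. By homogeneity its dimension is $O(\epsilon^{-2}\log(1/\gamma))$.

Let $\mathbb R^k$ consist of $2^{n+1}$ orthogonal blocks of that dimension. Place $A_\alpha$ in the block indexed by the color of $\alpha$ and the parity of its level $j(\alpha)$. For $J\le\sigma\le0$ define
$$G_{t,\sigma}(z):=\Big(z\cos\psi,\ \ \sin\psi\sum_\alpha\zeta(\sigma-j(\alpha))\,\xi_\alpha(t)\,A_\alpha(z)\Big),$$
where $\psi:=\frac\pi2\min\{1,(\log_\Lambda\tau(t)-3-\sigma)_+\}$, and $\psi:=0$ if $\tau(t)=0$.

The maps with nonzero coefficients occupy distinct blocks, and the squares of all the coefficients sum to one. So $G_{t,\sigma}$ is 1-Lipschitz. The coefficients are $C$-Lipschitz in $\sigma$. For $\sigma\in[j,j+1]$ they are $C\Lambda^{-j-3}$-Lipschitz in $t$. For $\psi$ this holds because $\psi$ varies only where $\tau(t)\ge\Lambda^{\sigma+3}$.

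Let the *clock* $\sigma(t,s)$ start at $J$ and advance at rate $\epsilon\,\xi_\alpha(t)^2$ during the phase of $\alpha$. It runs from $j$ to $j+1$ during level $j$. For fixed $s$ in that level it is $C\Lambda^{-j-3}$-Lipschitz in $t$.

Put $F_s:=G_{t,\sigma(t,s)}$. Then $\dot F_s$ is $C\epsilon$-Lipschitz, and $F_{s_1}(z)=(z,0)$. Let $\Psi_t$ be the map (1), and set $\Phi(t,z):=(t,\Psi_t(z))$. A phase with $\xi_\alpha(t)=0$ contributes nothing, so the definitions agree on common faces of cubes.

*Dependence on $t$.* Fix $z$. As $s$ increases, the least index in the ball of $z$ can only decrease. So the time that $z$ spends in balls splits into at most $N$ intervals, independent of $t$ in the cube, on each of which one index $i$ is marked. Integrating over each interval writes $\Psi_t(z)-(z,0)$ as a sum of at most $2N$ terms
$$\pm\big(F_s(z)-F_s(a_i(t))\big).$$
In each term, $s$ is fixed and lies in a level $j$ with $|z-a_i(t)|\le\Lambda^{j+1}$. Each term is therefore Lipschitz in $t$ with constant $\Lambda^{-4}+C\Lambda^{j+1}\Lambda^{-j-3}$. Hence $\Psi_t(z)$ is $\epsilon$-Lipschitz in $t$, on each cube and so on all of $W$.

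Let $x=(t,z)$ and $y=(t',z')$ with $z\ne z'$; the case $z=z'$ is now immediate. Let $\sigma^*:=\sigma(t,s^*)$, where $s^*$ is the meeting time of $z$ and $z'$ in the system for $t$. By (3),
$$\Phi(x)-\Phi(y)=\big(t-t',\ G_{t,\sigma^*}(z)-G_{t,\sigma^*}(z')\big)+O(\epsilon|x-y|). \tag{4}$$
This gives the Lipschitz bound.

*Property (i).* We have $\dot F_s=0$ unless $\sigma\le\log_\Lambda\tau(t)-3$. At such times the balls have diameter at most $\Lambda^{-2}\tau(t)$. So the integral in (1) vanishes if $\delta(x)>\Lambda^{-2}\tau(t)$. Summing over levels bounds it by $C\Lambda^{-2}\tau(t)$ in all cases.

*Property (ii).* If $\psi(t,\sigma^*)=0$, this follows from (4). Otherwise $z$ and $z'$ first share a ball during some level $j$, and both are within $\Lambda^{j+1}$ of some $a_i(t)$.

If $|t-t'|\ge\Lambda^{j+2}$, then $|z-z'|\le\epsilon|t-t'|$, and the first component of (4) suffices. If not, then $x$ and $y$ are among the points used to define every $A_\alpha$ that occurs in $G_{t,\sigma^*}$. The additive error is then at most $\gamma\Lambda^{j-3}$.

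For $j>J$, the points $z,z'$ share no ball during level $j-1$, so $\delta(x)+|z-z'|\ge\Lambda^{j-1}/2$. The error is then at most $\gamma(\delta(x)+|x-y|)$. Since $\gamma\le\epsilon$, this proves (ii) up to an extra error $\gamma\Lambda^{J-3}$.

*Property (iii).* Put $j:=\lfloor\log_\Lambda\tau(t)\rfloor-5$. If $J\le j$, then $z$ and $z'$ share a ball at the start of level $j$. So $\sigma^*\le j$ and $\cos\psi=0$, and (4) gives (iii).

Finally let $J\to-\infty$, and take a subsequential limit by the Arzelà-Ascoli theorem. $\square$

### 3.2 Cells and tubes

We now prove Theorem 3.1 by induction on $n$. The case $n=-1$ is Lemma 2.1, and we take $p_{-1}=1$. Let $n\ge0$.

It suffices to obtain additive error $C\gamma w_S$, since $\gamma$ can be replaced by $\gamma^2$. After a dilation, we may assume that the hypothesis on $S$ holds in balls of radius 100, and that $Y$ has diameter at most $100/\gamma$. Write $w:=w_S$, $\theta:=\Lambda^{-5}$ and $\eta:=Q^{-p_n}$. Choose $p_n$ so that $Q\eta/\theta\le Q^{-5p_{n-1}}$.

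The plan is to apply Lemma 3.2 wherever nearby sheets are nearly parallel. The other places lie near a set $S'$ covered by $(n-1)$-dimensional sheets.

*Cells.* Take a maximal 1-separated subset of $S$, and call its members *sites*. A ball of radius 100 contains $O(Q)$ sites. For each site $o$, fix at most $Q$ sheets that cover $S\cap B(o,4)$ and that each meet this ball. Call them the *sheets of $o$*.

Given weights $\beta_o\in[0,1/2]$, let the *cell* $\Omega_o$ be the set of $x\in B(o,20)$ such that
$$|x-o|^2+\beta_o<|x-o'|^2+\beta_{o'}$$
for all other sites $o'$ within distance 40 of $o$. The hyperplanes on which equality holds are the *walls* of $o$. The cells are open, convex and disjoint. By minimizing $|x-o|^2+\beta_o$ over the sites, we see that

$$\text{if }w(x)<1,\text{ then }x\text{ is in the closure of a cell }\Omega_o\text{ with }|x-o|<3. \tag{5}$$

A wall with unit normal $\nu$ is *transverse* to a sheet of direction $V$ if $|P_V\nu|\ge\theta$. We choose the weights so that a wall of $o$ that is not transverse to a sheet $\Gamma$ of $o$ is at distance at least $\theta$ from $\Gamma\cap B(o,20)$.

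This is possible. On that part of $\Gamma$, the function $\langle\nu,\cdot\rangle$ varies by $O(\theta)$. So the requirement excludes an interval of length $O(\theta)$ for $\beta_o-\beta_{o'}$. Each site occurs in $O(Q^2)$ requirements, and the weights can be chosen one at a time.

*Classes and cuts.* Join two sheets of $o$ if their directions satisfy $\|P_V-P_{V'}\|<\theta$. Call the components of the resulting graph *classes*.

To a sheet $\Gamma$ of $o$, with direction $V$, attach $O(Q)$ functions $\varphi$:

- For each transverse wall, let $\varphi$ be the signed distance to it.
- For each sheet of $o$ in another class, say the graph of $a'$ over $V'$, choose a unit vector $\nu\perp V'$ with $|P_V\nu|\ge\theta$. Let $\varphi(x):=\langle\nu,x-a'(P_{V'}x)\rangle$.

In both cases $\varphi$ vanishes on the wall or sheet in question, $\varphi-\langle\nu,\cdot\rangle$ is $\eta$-Lipschitz, and $|P_V\nu|\ge\theta$. Call $\Gamma\cap\{\varphi=0\}$ a *cut*.

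Moving along $\Gamma$ over the direction $P_V\nu$ changes $\varphi$ at rate at least $\theta/2$. So each $x\in\Gamma$ is within $C|\varphi(x)|/\theta$ of the cut. A chord $u$ of the cut has $|u-P_Vu|\le\eta|u|$ and $|\langle\nu,u\rangle|\le\eta|u|$. It is therefore within $C(\eta/\theta)|u|$ of the $(n-1)$-dimensional subspace $V\cap\nu^\perp$. For $n=0$ there are no cuts.

*Tubes.* Consider one class of $o$, and let $W$ be the direction of one of its members. All members have directions within $Q\theta$ of $W$. So they are graphs of $\Lambda^{-4}$-Lipschitz maps $a_i:W\to W^\perp$. Let $H\subset W$ be the projection of the union of their cuts, and put
$$\tau(t):=\theta^2\min\{1,\ \mathrm{dist}(t,H),\ (5-|t-P_Wo|)_+\}.$$
With $\delta$ as in Lemma 3.2, the *tube* of the class is $\{x\in\Omega_o:\delta(x)<\tau(t)\}$.

Let $S'$ be the union, over all sites, classes and members, of the sets
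$$\{(t,a_i(t)):t\in H,\ |t-P_Wo|\le7\}.$$
Projecting a cut to $W$ and lifting it to a member changes each chord $u$ by a fixed, nearly isometric linear map, up to an error $O(\eta|u|)$. So the part of $S'$ in any unit ball is covered by $O(Q^4)\le Q^5$ sheets of type $(n-1,C\eta/\theta)$. Thus $S'$ satisfies the inductive hypothesis, with $Q^5$ in place of $Q$.

Suppose $\delta(x)<\tau(t)$, and let $x_i=(t,a_i(t))$ be within $\tau(t)$ of $x$. Then $|x_i-o|\le10$. Each function attached to that sheet has
$$|\varphi(x_i)|\ge c\theta\,\mathrm{dist}(t,H)\ge c\tau(t)/\theta.$$
The walls that are not transverse are at distance at least $\theta\ge\tau(t)/\theta$ from $x_i$. Hence

$$x\text{ is at distance at least }c\tau(t)/\theta\text{ from the walls of }o\text{ and from the other classes of }o. \tag{6}$$

By (6), points of different tubes are separated by $c/\theta$ times the larger of their two values of $\tau$. In particular the tubes are disjoint. Write $\tau(x)$ for $\tau(t)$ when $x$ is in a tube, and put $\tau(x)=0$ elsewhere. For $x$ in a tube, the ball $B_x:=B(x,c\tau(x)/\theta)$ lies in the cell of $x$ and meets no other tube.

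On each tube, put $h:=\tau-\delta$, and let $\Phi=(\Pi,Z)$ be the map given by Lemma 3.2 for its class. All tubes use the same target $\mathbb R^k$. Outside the tubes put $h:=0$ and $\Phi(x):=(x,0)$.

By (i), on $B_x$ the function $h=(\tau-\delta)_+$ and the map $\Phi$ are those of a single class. If $\tau(x)\ge\tau(y)$ and $y\notin B_x$, then $\tau(x)\le C\theta|x-y|$. In that case $h$ and the displacement of $\Phi$ are at most $\epsilon|x-y|$ at both points. It follows that $h$ is 3-Lipschitz and $\Phi$ is $(1+C\epsilon)$-Lipschitz. Also, by (i), $|\Pi(x)-x|\le2h(x)/\Lambda$.

By (5) and (6), $\delta\le2w$ on the tubes. So (ii) gives
$$|\Phi(x)-\Phi(y)|\ge(1-C\epsilon)|x-y|-2\gamma w(x)\qquad(x,y\in Y). \tag{7}$$

Finally put $v:=w+h$, which is 4-Lipschitz. We claim that
$$w_{S'}\le C\theta^{-2}v. \tag{8}$$
This is clear where $w(x)\ge\theta^2/4$. Otherwise take $o$ as in (5). Some class of $o$ has $\delta(x)\le2w(x)$. For that class $\tau(t)=\theta^2\min\{1,\mathrm{dist}(t,H)\}$, so
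$$w_{S'}(x)\le\delta(x)+2\tau(t)/\theta^2.$$
If $\tau(t)\le\delta(x)$, the claim follows. If not, then $x$ lies on no wall, by (6). So $x$ is in the tube and $\tau(t)=\delta(x)+h(x)$, and the claim follows again.

### 3.3 Completing the induction

It remains to compress the component $\Pi$. Let $W(x)$ be the subspace $W$ of the tube containing $x$, or $\{0\}$ outside the tubes. Put
$$Y':=\{\Pi(x)+u:\ x\in Y,\ u\in W(x),\ |u|\le h(x)/100\}.$$
Each point of $Y'$ is within $h(x)/50$ of its source $x$.

If $R\ge v(y)$, the points of $Y'$ in $B(y,R)$ therefore have sources in $B(y,2R)$, where $h\le9R$. At most $\gamma^{-C}$ tubes meet $Y$, and $\Pi$ is 2-Lipschitz. So $Y'\cap B(y,R)$ is covered by $\gamma^{-C}(R/r)^{D+n}$ balls of radius $r$.

Put $\kappa:=\gamma\Lambda^{-9}$. Apply Lemma 2.2 to $Y'$. Then apply the inductive hypothesis to $S'$ and the resulting subset. In both steps use a sufficiently high constant power of $\gamma$ in place of $\gamma$. With (8), this gives a 1-Lipschitz map $F'$, into dimension $O(\epsilon^{-2}\log(1/\gamma))$, such that
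$$|F'(y)-F'(y')|\ge(1-C\epsilon)|y-y'|-\epsilon\kappa\,v(y)\qquad(y,y'\in Y'). \tag{9}$$

Let $\bar F(x)$ be the average of $F'(\Pi(x)+\kappa h(x)u)$ over $u$ in the unit ball of $W(x)$. Define $F:=(\bar F,Z)$.

For the upper bound, we have
$$|\bar F(x)-\bar F(y)|\le|\Pi(x)-\Pi(y)|+C\kappa|x-y|.$$
For points of the same tube this follows by using the same $u$ in both averages. Otherwise $h$ vanishes somewhere on the segment from $x$ to $y$, so $h(x)+h(y)\le3|x-y|$. Thus $F$ is $(1+C\epsilon)$-Lipschitz.

For the lower bound, by (7) it is enough to show that for $x,y\in Y$,
$$|\bar F(x)-\bar F(y)|\ge|\Pi(x)-\Pi(y)|-C\epsilon|x-y|-C\gamma w(x). \tag{10}$$

Suppose first that $h(x)\le\Lambda^8(w(x)+|x-y|)$. Then the effect of averaging, and the additive error in (9), are both at most $C\gamma(w(x)+|x-y|)$. This gives (10).

Otherwise $x$ and $y$ lie in the same tube, and the hypothesis of (iii) holds. So
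$$\Pi(y)=\Pi(x)+u+O(\epsilon|x-y|),\qquad u:=P_{W(x)}(y-x).$$
Let $r:=\kappa h(x)$, and let $g(a):=F'(\Pi(x)+a)$ for $a\in W(x)$ with $|a|\le h(x)/100$. At these points $v\le Ch(x)$. So by (9), $g$ satisfies the hypothesis of Lemma 2.4, with $C\epsilon$ for $\epsilon$. Now $\bar F(x)=\bar g(0)$ and $\bar F(y)=\bar g(u)+O(\epsilon|x-y|)$, and that lemma gives (10).

Dividing $F$ by $1+C\epsilon$ completes the proof of Theorem 3.1. $\square$

## 4 Manifolds

Let $f:\mathcal M\to\mathbb R^m$ be as in Theorem 1.2. Put $X:=f(\mathcal M)$ and $E:=2+\mathcal E$. Write
$$\mathcal M(x,r):=f^{-1}(B(x,r)),\qquad \mu(A):=\int_{f^{-1}(A)}|\mathrm{II}|^d\,d\mathrm{vol}.$$
Let $T_p$ be the tangent space at $p$, and $P_p$ the projection onto it.

### 4.1 Counting critical points

The set $X$ is a finite union of bi-Lipschitz images of cubes. So it is $(\lambda,d)$-homogeneous for some $\lambda\ge2$; take $\lambda$ within a factor 2 of the best value. Put $K:=C_0\sqrt{\log\lambda}$, for a large constant $C_0$. It will turn out that $\lambda$ is polynomial in $E$.

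For $x\in\mathbb R^m$ and $r>0$, put $\sigma:=r/K$, and define the *weight* of $A\subset\mathcal M$ by
$$\omega_{x,r}(A):=(2\pi\sigma^2)^{-d/2}\int_A\exp\big(-|f-x|^2/2\sigma^2\big)\,d\mathrm{vol}.$$

**Lemma 4.1.** *(a) At most $CK^dE$ components of $\mathcal M(x,r)$ meet $\mathcal M(x,r/2)$.*

*(b) Every component $\Sigma$ of $\mathcal M(x,r)$ has*
$$\omega_{x,r}\big(\Sigma\cap\mathcal M(x,r/1000)\big)\le1.1+CK^d\mu(B(x,4r)).$$

*(c) If $x\in X$, then $K^d\big(r^{-d}\,\mathrm{vol}\,\mathcal M(x,r)+\mu(B(x,r))\big)\ge c$.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and put
$$\phi:=\tfrac12|f-x|^2-\sigma\langle g,f-x\rangle.$$
A point $p$ is critical for $\phi$ exactly when $\nu:=x+\sigma g-f(p)$ is normal at $p$. The Hessian there is $I-\mathrm{II}_\nu$, where $\mathrm{II}_\nu:=\langle\mathrm{II}(p),\nu\rangle$. Its determinant is the Jacobian of the map $(p,\nu)\mapsto f(p)+\nu$ on the normal bundle [Mil63, §6]. By Sard's theorem, $\phi$ is almost surely a Morse function.

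By the area formula for that map, for measurable $\chi\ge0$,
$$\mathbb E\sum_{p\text{ critical}}\chi(p,g)=\int_{\mathcal M}\frac{\exp(-|P_p(f(p)-x)|^2/2\sigma^2)}{(2\pi\sigma^2)^{d/2}}\ \mathbb E\big[\,|\det(I-\mathrm{II}_\nu)|\,\chi(p,g_p)\big]\,d\mathrm{vol}(p). \tag{11}$$
On the right, $g_p:=P_p(f(p)-x)/\sigma+(I-P_p)g$ and $\nu=(I-P_p)(x-f(p)+\sigma g)$.

For $p\in\mathcal M(x,4r)$ we have $\mathbb E\|\mathrm{II}_\nu\|^d\le Cr^d|\mathrm{II}(p)|^d$. This does not depend on $m$, because $\mathrm{II}(p)$ takes values in a space of dimension at most $d^2$. At a critical point of positive index, $\|\mathrm{II}_\nu\|\ge1$, so $|\det(I-\mathrm{II}_\nu)|\le(2\|\mathrm{II}_\nu\|)^d$. Hence for $A\subset B(x,4r)$,
$$\mathbb E\,\#\{\text{critical points of positive index in }f^{-1}(A)\}\le CK^d\mu(A). \tag{12}$$

Call $g$ *tame* if $\sigma|\langle g,f-x\rangle|\le r^2/100$ on $\mathcal M(x,4r)$. Dudley's entropy bound [Dud67] estimates the expected supremum of a Gaussian process by $C\int\sqrt{\log N(t)}\,dt$, where $N(t)$ is the covering number of the index set at radius $t$. It gives
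$$\mathbb E\sup_{\mathcal M(x,4r)}|\langle g,f-x\rangle|\le Cr\sqrt{\log\lambda}.$$
By Jensen's inequality the same bound holds for $(I-P_p)g$. So for large $C_0$, the vector $g$ is tame with probability at least $0.99$. The same is true of $g_p$ for each $p\in\mathcal M(x,r/1000)$, since its fixed part contributes at most $4r^2/1000$.

For tame $g$, the sets $\mathcal M_a:=\{p\in\mathcal M(x,4r):\phi(p)\le a\}$ with $a\le3r^2$ are compact, and
$$\mathcal M(x,r/2)\subset\mathcal M_{r^2/4}\subset\mathcal M(x,r),\qquad\mathcal M(x,2r)\subset\mathcal M_{3r^2}.$$
As $a$ increases, each local minimum starts a component. Each critical point of index one joins at most two components, and no other critical point changes the components.

(a) For $A\subset\mathcal M(x,r/2)$, let $N(A,r)$ be the number of components of $\mathcal M(x,r)$ that meet $A$. For tame $g$, the difference $N(A,r)-N(A,2r)$ is at most the number of index-one critical points in $\mathcal M_{3r^2}\setminus\mathcal M_{r^2/4}$. By (12),
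$$N(A,r)\le N(A,2r)+CK^d\mu\big(B(x,4r)\setminus B(x,r/2)\big).$$
Sum this over the radii $r,2r,4r,\dots$. The annuli have bounded overlap, and for large $R$ the set $\mathcal M(x,R)=\mathcal M$ is connected.

(b) For tame $g$, the set $\Sigma$ lies in one component of $\mathcal M_{3r^2}$. So its number of local minima is at most one more than the number of index-one critical points in $\mathcal M(x,4r)$.

Let $\Sigma'$ be the part of $\Sigma\cap\mathcal M(x,r/1000)$ where $r|\mathrm{II}|\le c$. For $p\in\Sigma'$ and small $c$, with probability at least $0.98$ we have both that $g_p$ is tame and that $\|\mathrm{II}_\nu\|\le1/(100d)$. The Hessian is then positive definite, with determinant at least $0.99$.

Apply (11) to count the local minima in $\Sigma'$ for tame $g$. With (12), this gives
$$0.97\,\omega_{x,r}(\Sigma')\le1+CK^d\mu(B(x,4r)).$$
The part where $r|\mathrm{II}|>c$ has volume at most $Cr^d\mu(B(x,r))$, and so has weight at most $CK^d\mu(B(x,r))$.

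(c) For tame $g$, the nonempty set $\mathcal M_{r^2/4}$ contains a local minimum. By (11), the expected number of critical points in $\mathcal M(x,r)$ is at most $C\sigma^{-d}\int_{\mathcal M(x,r)}(1+r^d|\mathrm{II}|^d)$. $\square$

**Lemma 4.2.** *We have $\lambda\le CE^3$ and $K\le CE$.*

*Proof.* We may assume $K\ge1000$. By (a) and (b), the set $\mathcal M(x,r/K)$ has weight at most $CK^{2d}E^2$. Hence $\mathrm{vol}\,\mathcal M(x,R)\le CK^{2d}E^2R^d$ for all $x$ and $R$.

Apply (c) to the disjoint balls of radius $r/2$ about an $r$-separated subset of $X\cap B(x,R)$, where $r\le R$. It shows that the subset has at most $CK^{3d}E^2(R/r)^d$ points. So $\lambda\le C(\log\lambda)^{3d/2}E^2$, and both bounds follow. $\square$

### 4.2 Good points lie on few sheets

Call $x\in X$ *$\ell$-good* if $\mu(B(x,r))\le(r/\ell)^{1/2}$ for all $r>0$.

**Lemma 4.3.** *The points of $X$ that are not $\ell$-good are covered by finitely many balls of total radius at most $5E^2\ell$. For small enough $\ell$ all points are good, and for large enough $\ell$ none is.*

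*Proof.* By smoothness, $\mu(B(x,r))\le br$ for all $x$ and $r$, for some $b$ depending on $f$. A ball witnessing that its center is not good has $r<\ell\mu(B(x,r))^2$. Hence $1/(b^2\ell)<r<E^2\ell$, which is impossible for small $\ell$.

By the Vitali covering lemma, there is a disjoint family of witnessing balls whose fivefold dilations cover the points that are not good. The family is finite, and its total radius is at most $\ell\sum_i\mu(B_i)^2\le E^2\ell$.

The last claim holds because $\mathcal E>0$ and $X$ is bounded. $\square$

**Lemma 4.4.** *For $0<\eta<1$ and $\rho:=c\ell(\eta/E)^{2d+1}$, the $\ell$-good points in any ball of radius $\rho$ are covered by $CE^{d+1}$ sheets of type $(d,\eta)$.*

*Proof.* Put $\eta_1:=c\eta/K$ and $r_1:=c\ell\eta_1^{2d}$, with suitably small constants.

*Stars.* Let $f(p)$ be good. The map $q\mapsto P_p(f(q)-f(p))$ is a local diffeomorphism on the open set where $\|P_q-P_p\|<\eta_1$. Lift each ray from $0$ in $T_p$ to that set, starting at $p$, as far as possible up to length $r_1$. The lifts form a smooth section $\iota$ over an open star-shaped set $\Omega\subset T_p$. They have speed at most 2, and
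$$|f(\iota(t))-f(p)-t|\le2\eta_1|t|.$$

If a lift stops before length $r_1$, its tangent space has turned by $\eta_1$. The integral of $|\mathrm{II}|$ along it is then at least $c\eta_1$. Use polar coordinates, and apply Hölder's inequality on dyadic annuli. The fraction of directions that stop early is at most
$$\frac C{\eta_1}\int_\Omega\frac{|\mathrm{II}(\iota(t))|}{|t|^{d-1}}\,dt\ \le\ \frac C{\eta_1}\sum_{i\ge0}\mu\big(B(f(p),2^{1-i}r_1)\big)^{1/d}\ \le\ \frac C{\eta_1}\Big(\frac{r_1}\ell\Big)^{1/(2d)}\le0.01.$$

For $r\le r_1$, define the *star* $G_p(r):=\iota(\Omega\cap B(0,r/2000))$. It is connected. Suppose $|x-f(p)|\le c_1r/K$, for a small constant $c_1$. Then $G_p(r)\subset\mathcal M(x,r/1000)$, and
$$\omega_{x,r}(G_p(r))\ge0.99\int_{|t|<K\sigma/2000}\frac{\exp\big(-((1+2\eta_1)|t|+c_1\sigma)^2/2\sigma^2\big)}{(2\pi\sigma^2)^{d/2}}\,dt\ge0.9.$$

*Stars in one component meet.* Let $x=f(p)$ and $f(q)$ be good, at distance $\Delta\le c_1r/K$, where $r\le r_1$. Suppose $p$ and $q$ lie in the same component of $\mathcal M(x,r)$.

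Since $x$ is good, the bound in Lemma 4.1(b) is at most $1.2$. The stars $G_p(r)$ and $G_q(r)$ both lie in that component, and each has weight at least $0.9$. So they meet. It follows that $\|P_p-P_q\|<2\eta_1$, and that $p$ and $q$ lie in the same component of $\mathcal M(x,r/2)$.

Repeat this with $r/2$ for as long as possible. If $\Delta>0$, the stars meet for some $r\le2K\Delta/c_1$. Comparing $f(p)$ and $f(q)$ with a common point of these stars shows that $f(p)-f(q)$ is within $C\eta_1r\le CK\eta_1\Delta$ of $T_p$.

*Conclusion.* By Lemma 4.2 we may assume $\rho\le c_1r_1/(4K)$. Given a ball $B(z,\rho)$, group the preimages of its good points by their components in $\mathcal M(z,r_1/2)$. By Lemma 4.1(a) there are at most $CK^dE\le CE^{d+1}$ groups.

The preceding argument applies, with $r=r_1$, to any two members of a group. So all chords of a group make angle $O(K\eta_1)$ with the tangent space of one fixed member. The image of the group therefore lies in a $(d,\eta)$-sheet. $\square$

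### 4.3 The Main Result

**Theorem 1.2, restated.** *If $\mathcal M$ is a closed connected $d$-manifold and $f$ is a smooth immersion, then $X=f(\mathcal M)$ can be $\epsilon$-embedded in dimension $O(\epsilon^{-2}(\log E+1/\epsilon))$, with a constant depending only on $d$.*

*Proof.* Put $L:=1/\epsilon$ and $Q:=\lceil CE^{d+1}\exp(L)\rceil$. Let $Y$ be any set of $\ell$-good points of diameter at most $40E^2\exp(6L)\ell$.

Apply Lemma 4.4 with $\eta=Q^{-p_d}$, and take its $\rho$ as the unit of length. Then $Y$ has diameter at most $Q^C$. By Lemma 4.2 it is $(Q^C,d)$-homogeneous. Theorem 3.1, with $S=Y$ and $\gamma=Q^{-C}$, gives

$$\text{a 1-Lipschitz }A:\mathbb R^m\to\mathbb R^{k_0}\text{ with }|A(x)-A(y)|\ge(1-C\epsilon)|x-y|\text{ on }Y, \tag{13}$$

where $k_0=O(\epsilon^{-2}\log Q)$. It remains to glue such maps together.

Put $\ell_j:=\exp(2jL)$ for $j\in\mathbb Z$. Build a ball system as follows. At time $jL$, add the balls given by Lemma 4.3 for $\ell_j$. Between these times, let the family grow. Mark the centers.

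For very negative $j$ the family is empty. For large $j$ it covers $X$, so the connected set $X$ lies in one ball. Start the system at the first kind of time, and stop it at a multiple of $L$ strictly after the second. At time $jL$ the total radius is at most
$$\sum_{i\le j}5E^2\ell_i\exp((j-i)L)\le10E^2\ell_j.$$

For each ball $B$ present at time $(j+1)L$, apply (13) to the $\ell_{j-2}$-good points in the concentric ball of twice the radius. Define $A_j$ on $B$ to be the resulting map, and put $A_j=0$ outside these balls. Place $A_j$ in the first or second half of $\mathbb R^{2k_0}$ according to the parity of $j$. For $s=(j+u)L$ with $0\le u\le1$, put
$$F_s:=\cos(\pi u/2)\,A_j+\sin(\pi u/2)\,A_{j+1}.$$
On each ball of $\mathcal B_s$, the map $F_s$ is 1-Lipschitz and $\dot F_s$ is $C\epsilon$-Lipschitz. Let $F$ be the map (1).

Let $x,y\in X$ be distinct, with meeting time $s^*\in[jL,(j+1)L)$. By (3), it suffices to show that
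$$|A_i(x)-A_i(y)|\ge(1-C\epsilon)|x-y|\qquad\text{for }i=j,\ j+1.$$
The two points share a ball $B$ at time $(i+1)L$. If both are $\ell_{i-2}$-good, the inequality is (13).

Suppose $x$ is not $\ell_{i-2}$-good. At time $(i-2)L\le s^*-L$ it lies in a ball that excludes $y$. By (2), the radius $r$ of that ball is at most $|x-y|/L=\epsilon|x-y|$.

The balls at that time are closed, disjoint and finite in number, and $X$ is connected. So some $x'\in X$ within $3r$ of $x$ lies in none of them. This point is $\ell_{i-2}$-good, and it lies in the double of $B$. Replace $y$ in the same way if necessary. Now apply (13), for $B$, to the new pair. Since that map is 1-Lipschitz on $\mathbb R^m$, the replacements cost only $O(\epsilon|x-y|)$.

Thus $F$ is a $C\epsilon$-embedding of $X$ in dimension $2k_0=O(\epsilon^{-2}(\log E+1/\epsilon))$. Replacing $\epsilon$ by $\epsilon/C$ proves the theorem. $\square$

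*Proof of Corollary 1.3.* Any finite subset of the curve lies on an inscribed polygon. Closing the polygon gives total curvature at most $\kappa+2\pi$. We may assume $m\ge2$. Perturbing the polygon and rounding its corners gives smooth closed immersed curves, of total curvature at most $\kappa+2\pi+1$, that pass arbitrarily close to the finite subset.

Embed these curves by Theorem 1.2, extend the maps to $\mathbb R^m$, and translate them to vanish at the origin. Let the finite subsets increase to a dense subset of the curve. A subsequential limit of the maps is the required embedding. $\square$

### 4.4 Lower bounds

*Proof of Theorem 1.4.* (a) Larsen and Nelson [LN17] showed that for $N^{-0.4999}<\epsilon'<1$ there are points $x_1,\dots,x_N\in\mathbb R^N$ for which any map preserving squared distances to within $1\pm\epsilon'$ needs dimension $\Omega(\epsilon'^{-2}\log N)$. Take $\epsilon'=5\epsilon$.

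In the half-space $\mathbb R^N\times[0,\infty)$, draw the vertical semicircles with diameters $[x_i,x_{i+1}]$. Fix a small $\delta>0$. At each $x_i$ with $1<i<N$, cut the two semicircles at height $\delta$. Join them by a smooth loop of length $O(\delta)$ and curvature $O(1/\delta)$, at heights comparable to $\delta$.

Write the resulting curve as $(y(s),r(s))$, and consider
$$\{(y(s),r(s)u):u\in\mathbb S^{d-1}\}\subset\mathbb R^N\times\mathbb R^d.$$
This is an immersed $d$-sphere. Each semicircle gives part of a round sphere, which has bounded energy. Each loop gives a piece with $|\mathrm{II}|=O(1/\delta)$ and volume $O(\delta^d)$. So $\mathcal E=O(N)$.

The sphere passes within $O(\delta)$ of every $x_i$. For small $\delta$, an $\epsilon$-embedding of it therefore gives a map of the points that preserves squared distances to within $1\pm5\epsilon$.

(b) Let $b$ be a smooth closed curve in the unit sphere of $\mathbb R^{k+1}$, with $b(s+\pi)=-b(s)$, that passes within $1/(4\Delta)$ of every point of that sphere. The curve
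$$s\mapsto(\cos2s,\ \sin2s,\ \delta\,b(s)),\qquad 0\le s\le2\pi,$$
is embedded. For small $\delta$ its length and curvature are bounded by absolute constants. Let $\mathcal M$ be its product with $d-1$ unit circles.

Every $2\delta\,b(s)$ is a chord of $\mathcal M$. A linear map to $\mathbb R^k$ with distortion at most $\Delta$ would give, after scaling, a linear $A:\mathbb R^{k+1}\to\mathbb R^k$ with $1\le|Ab(s)|\le\Delta$ for all $s$. The upper bound implies $\|A\|\le\Delta+\|A\|/4$, so $\|A\|\le4\Delta/3$. But some $b(s)$ is within $1/(4\Delta)$ of the kernel of $A$. Then $|Ab(s)|\le1/3$, a contradiction. $\square$

## 5 Concluding Remarks

For fixed $d$ and small $\epsilon$, Theorems 1.2 and 1.4(a) determine the worst-case embedding dimension at large energy, up to a constant factor. They do not characterize the dimension of an individual manifold, since a planar curve can have any energy. It is also not shown here that the term $\epsilon^{-3}$ is needed. That term comes from spreading each change of map over $1/\epsilon$ scales.

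The growth of $C_d$ comes from the induction over dimensions and from the coloring of the lattices. It would be interesting to know whether $C_d$ can be polynomial in $d$.

For curves, the total absolute curvature of [Cla08] is by itself enough, and polygons are included. For $d\ge2$, the proof uses the larger integral $\mathcal E$, which is infinite for a polyhedral surface with creases. Whether a weaker integral suffices in that case is left open. Theorem 3.1 assumes no smoothness, and may be useful for this question.

## A Averaging a Near-Isometry

*Proof of Lemma 2.4.* Assume $u\ne0$, and put $e:=u/|u|$ and $\ell:=|u|+2r$. For $b\perp e$ with $|b|\le r$, let $I_b$ be the segment from $b-re$ to $b+u+re$. Let $\Delta_b$ be the increment of $g$ along it.

The squared distances among the endpoints of $I_b$ and $I_0$ are $O(\ell^2)$, and $g$ changes each by $O(\epsilon\ell^2)$. The inner product $\langle\Delta_b,\Delta_0\rangle$ is half a signed sum of four of the squared distances between their images. Hence
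$$\langle\Delta_b,\Delta_0\rangle\ge(1-C\epsilon)\ell^2.$$

The function $\varphi:=\langle\Delta_0/\ell,\,g\rangle$ is 1-Lipschitz. So $q:=1-\partial_e\varphi$ is nonnegative, and the inequality above says that $\int_{I_b}q\le C\epsilon\ell$.

Now $|u|-\langle\Delta_0/\ell,\ \bar g(u)-\bar g(0)\rangle$ is the average, over $a\in B(0,r)$, of $\int_0^{|u|}q(a+se)\,ds$. In this average, each point of each $I_b$ is counted with density at most $\min\{|u|,2r\}/\mathrm{vol}\,B(0,r)$. Integrating over $b$ bounds the average by
$$Cr^{-1}\min\{|u|,2r\}\,\epsilon\ell\le C\epsilon|u|.$$
Since $|\Delta_0|\le\ell$, the lemma follows. $\square$
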